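# A Fourth-Root Law for Minimax Learning to Learn

Claude

*Autonomous unpublished manuscript*

## Abstract

A representation learned from many tasks should serve nearly every future task. Minimax multi-task learning pursues this goal by minimizing the largest empirical risk. With $m$ examples per task, its guarantee loses order $m^{-1/2}$ however many tasks are observed. We determine the loss that no learner can avoid, up to subpolynomial factors and with no upper limit on the number of tasks. When one of $\mathcal C$ hypothesis spaces with polynomially bounded covering numbers $\mathcal N(\sigma)$ is selected from $T$ tasks, the optimal loss is
$$m^{-1/2}\,\sup_{\sigma}\ \sigma\min\bigl\{1,\ \mathcal N(\sigma)^{1/4}/\sqrt L\bigr\},\qquad L=\min\{m,\log(T/\log\mathcal C)\}.$$
Given unlimited tasks, accuracy $\varepsilon$ therefore takes about $\min\{N^{1/4}/\varepsilon,\,1/\varepsilon^2\}$ examples per task for spaces of $N$ hypotheses, and about $\varepsilon^{-\max\{1,\,2p/(p+4)\}}$ for spaces with $p$ Lipschitz parameters. The same thresholds hold for $\alpha$-minimax learning and for the classical mean risk.

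## 1 Introduction

Tasks are often easier to come by than examples. A learner that shares a representation across tasks can hope to make up for short samples by collecting many of them. How far can this exchange be pushed?

Imagine a dictation service that must choose one acoustic representation for all its customers. Each of its many past customers has labeled a few recordings. Future customers will fit their own predictors on top of the representation as their data accumulate, and the service wants almost none of them to be badly served. It must therefore judge each representation by its hardest customers, although it has too little data to tell who they are.

Mehta, Lee, and Gray [14] proposed *minimax multi-task learning* (MTL) for this situation, along with a relaxation called $\alpha$-minimax MTL. They bounded the probability that a new task has high risk, and they asked for more general bounds that also cover the relaxation. Their analysis, like Baxter's analysis of the mean risk [3], replaces each task's risk by its empirical risk and pays order $m^{-1/2}$ for doing so. There are reasons to doubt that this price is necessary:

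- The learner needs only the distribution of the risk across tasks, and never the risk of a particular task.
- When some representation fits every task perfectly, a bounded number of examples per task can suffice [1, 2].
- When each task is a coin, the distribution of the biases can be learned to accuracy $1/m$ [19].

**Contributions.** Theorem 1 gives the optimal accuracy of learning to learn (LTL) under the minimax, $\alpha$-minimax, and mean criteria. It involves the fourth root of the covering number, where uniform convergence involves the square root of its logarithm. The theorem covers arbitrarily many tasks, so it yields the exact exponent of the number of examples per task below which no number of tasks suffices. The upper bound rests on a lemma showing that $O(\sqrt{Ms})$ examples can reproduce, to within $e^{-s}$, the characteristic function of a sum over $M$ examples. For the lower bound we construct environments that call for different representations but generate identically distributed data.

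Section 2 sets up the problem and states the theorem. Section 3 constructs the learner, Section 4 proves the lower bound, and Section 5 discusses what remains open.

## 2 Minimax learning to learn

We identify a hypothesis with its loss function $f:\mathcal Z\to[0,1]$ on the space of labeled examples. A hypothesis space $\mathcal H$, or representation, is a set of such functions. We take it to be countable to avoid questions of measurability. A task is a probability measure $P$ on $\mathcal Z$, and
$$R_{\mathcal H}(P)=\inf_{f\in\mathcal H}Pf$$
is the risk of the representation on that task. Logarithms are natural, $\|\cdot\|$ is the total variation norm of a signed measure, and $c,C$ are positive absolute constants that may change between occurrences.

**Learning to learn.** A family $\mathbb H$ of at most $\mathcal C\ge2$ hypothesis spaces is given. An unknown environment $Q$ generates $T$ independent tasks. The learner sees an $m$-sample from each and selects $\hat{\mathcal H}\in\mathbb H$.

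**The minimax criterion.** Let $\gamma^*=\min_{\mathcal H\in\mathbb H}\operatorname{ess\,sup}_{P\sim Q}R_{\mathcal H}(P)$ be the best worst-case risk. A selection has accuracy $\varepsilon$ at tail level $\delta$ if
$$Q\{P:R_{\hat{\mathcal H}}(P)>\gamma^*+\varepsilon\}\le\delta. \tag{1}$$

**The $\alpha$-minimax criterion.** We let $\alpha\in(0,1]$ denote a fraction of the tasks, whereas in [14] it is a number of tasks. A selection has accuracy $\varepsilon$ if it minimizes, to within $\varepsilon$,
$$\min_{b\in[0,1]}\Bigl\{b+\frac1\alpha\,\mathsf E_{P\sim Q}\bigl(R_{\mathcal H}(P)-b\bigr)_+\Bigr\}. \tag{2}$$
At $\alpha=1$ this is Baxter's mean risk.

**Capacity.** A *profile* is a nonincreasing integer-valued function $\mathcal N$ on $(0,1]$ with $3\le\mathcal N(\sigma)\le(A/\sigma)^p$ for some $A\ge3$ and $p\ge1$. Put $D=p\log A$. A space has profile $\mathcal N$ if, for every $P$ and $\sigma$, it is covered by at most $\mathcal N(\sigma)$ closed $L_2(P)$-balls of radius $\sigma$ centered at its own elements.

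Let $\varepsilon_{\max}$ be the infimum of the $\varepsilon$ with the following property: every family of at most $\mathcal C$ spaces with profile $\mathcal N$ admits a learner that attains (1) with probability at least $9/10$ in every environment. Define $\varepsilon_\alpha$ in the same way from (2).

### 2.1 The optimal accuracy

Bounds based on empirical risks [3, 14] require order $\varepsilon^{-2}$ examples per task. So does the agnostic bound of Aliakbarpour et al. [1]. Alon et al. [2] characterize the examples per task that empirical risk minimization needs in the realizable case, and leave the agnostic case open. For populations of coins, Tian et al. [19] and Vinayak et al. [20] obtain the rates $1/m$ and $1/\sqrt{m\log T}$. These results concern one mean per task, whereas $R_{\mathcal H}(P)$ is a minimum of many dependent means.

Define
$$L=\min\Bigl\{m,\ \log\frac{T}{\log\mathcal C}\Bigr\},\qquad \psi(L)=\sup_{0<\sigma\le1}\ \sigma\min\Bigl\{1,\frac{\mathcal N(\sigma)^{1/4}}{\sqrt L}\Bigr\},$$
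and write $\Gamma=\exp(C\sqrt{\log L}\,\log\log L)=L^{o(1)}$.

**Theorem 1.** *Let $L$ exceed an absolute constant, let $L^{-10}\le\delta\le1/100$, and let $0<\alpha\le1$. For every profile,*
$$\frac{c}{\log^{3/2}L}\,\frac{\psi(L)}{\sqrt m}\ \le\ \varepsilon_{\max}\ \le\ D\Gamma\,\frac{\psi(L)}{\sqrt m}$$
*and*
$$\frac{c}{\log^{3/2}L}\,\frac{\psi(L)}{\sqrt m}+c\sqrt{\frac{\log\mathcal C}T}\ \le\ \varepsilon_\alpha\ \le\ \frac1\alpha\Bigl(D\Gamma\,\frac{\psi(L)}{\sqrt m}+C\sqrt{\frac{\log\mathcal C}T}\Bigr).$$

The optimal accuracy improves with $T$ until $L$ reaches $m$, and then saturates. The hard maximum of empirical risks can move in the opposite direction. Suppose one space contains only a fair-coin loss and another contains only the constant loss $\frac12+c\sqrt{L/m}$. With high probability some task makes the coin look worse than the constant, so minimax MTL selects the wrong space.

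**Models.** Call a space *$p$-parametric* if its losses are indexed by the rational points of $[0,1]^p$ and are 1-Lipschitz in the index for the $\ell_1$-norm.

**Corollary 1.** *Fix $\delta\in(0,1/100]$ or $\alpha\in(0,1]$, and allow arbitrarily many tasks. As $\varepsilon\to0$, the number of examples per task needed for accuracy $\varepsilon$, in the worst case over finite families, is:*

1. *$\min\{N^{1/4}/\varepsilon,\ \varepsilon^{-2}\}$ for spaces of $N\ge3$ hypotheses, up to a factor $\varepsilon^{-o(1)}\log^2N$, and this remains true for 0-1 losses;*
2. *$\varepsilon^{-\max\{1,\,2p/(p+4)\}+o(1)}$ for $p$-parametric spaces;*
3. *at most $\varepsilon^{-\max\{1,\,2d/(d+2)\}-o(1)}$ for spaces of binary classifiers of VC dimension $d$.*

Thus four task-specific parameters cost no more, in the exponent, than a single coin. The proofs are completed at the end of Section 4. Throughout, $L$ is assumed to exceed a sufficiently large absolute constant.

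## 3 Emulating large samples with small ones

We first describe an ideal experiment that measures $R_{\mathcal H}(P)$ accurately but uses far more than $m$ examples. We then estimate the distribution of its outcome from $m$ examples. The estimate has very small bias and very large variance, and averaging over tasks removes the variance.

The fourth root is the product of two square roots, one from approximating a conjunction by a polynomial and one from extrapolating in the sample size. Sherstov's bound on the approximate degree of surjectivity [17] has the same structure and suggested this plan.

### 3.1 Extrapolation in the sample size

**Lemma 1.** *Let $n,K,s$ be positive integers with $n\ge12Ks$ and $e^s\ge3K$. Let $\omega:\mathcal Z\to\mathbb C$ be measurable with $|\omega|=1$. There is a function $G$ of $n$ examples, with $|G|\le9^{Ks}$, such that for every $P$,*
$$\bigl|\mathsf EG-\exp\bigl(-\tfrac{Kn}4P(1-\omega)\bigr)\bigr|\le e^{-s}.$$

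The target is the mean of $\prod\omega(z)$ over a Poisson sample of expected size $M=Kn/4$, and the condition on $n$ reads $n\ge\sqrt{48Ms}$. For $\omega=\pm1$ this is the familiar saving in approximating powers [15] and in predicting unseen species [16]. The lemma obtains it for arbitrary phases. As in simulation-extrapolation [7], we continue a quantity from noise levels that we can simulate to one that we cannot.

*Proof.* Where $\omega\ne1$, we have $\frac1{K(1-\omega)}=\frac1{2K}+i\beta$ for a real function $\beta$. For complex $|x|<1$, put
$$\zeta(x)=\frac{1-x}{1+x},\qquad w_x=\frac1{\zeta(x)+i\beta},\qquad \Phi(x)=\exp\bigl(-\tfrac n4Pw_x\bigr),$$
with $w_x=0$ where $\omega=1$. Since $\operatorname{Re}\zeta>0$, we have $\operatorname{Re}w_x\ge0$ and $|w_x|\le1/\operatorname{Re}\zeta$. Hence $\Phi$ is analytic and bounded by 1, and its Taylor coefficients $\Phi_k$ are bounded by 1. The target is $\Phi(x_*)$ for $x_*=\frac{2K-1}{2K+1}\le e^{-1/K}$.

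On the circle $|x|=1/3$ we have $\operatorname{Re}\zeta\ge1/2$, and so $|1-w_x|\le1$. If $\nu$ is Poisson with mean $n/4$, then $\prod_{j\le\nu}(1-w_x(z_j))$ has mean $\Phi(x)$. Replace this product by 0 when $\nu>n$, and average over $\nu$. The resulting estimator is bounded by 1, and its bias is at most $\mathsf{Pr}\{\nu>n\}\le e^{-n/2}$.

Cauchy's formula on this circle gives estimators $\hat\Phi_k$ of $\Phi_k$, bounded by $3^k$ and with bias at most $3^ke^{-n/2}$. Let $G=\sum_{k<2Ks}\hat\Phi_kx_*^k$. Then $|G|\le9^{Ks}$, and its bias is at most
$$9^{Ks}e^{-n/2}+\frac{x_*^{2Ks}}{1-x_*}\le e^{-2s}+(K+\tfrac12)e^{-2s}\le e^{-s}.\qquad\square$$

### 3.2 An estimator for a single task

Fix a space $\mathcal H$ with profile $\mathcal N$. Write $R=R_{\mathcal H}(P)$ and $\eta=L^{-20}$.

**Proposition 1.** *There is an $\varepsilon_0\le D\Gamma\psi(L)/\sqrt m$, the same for all such spaces, for which an $m$-sample determines a number $\hat R\in[0,1]$ and a step function $g:\mathbb R\to\mathbb R$ with these properties.*

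*(a) The supremum norm and total variation of $g$ are at most $e^{L/4}$, and $\int|g(b)-\mathbf 1[\hat R>b]|\,db\le\varepsilon_0e^{L/4}$.*

*(b) For every $P$ there is a random variable $W$ with $\mathsf{Pr}\{|W-R|>\varepsilon_0\}\le2\eta$ and $\mathsf E|W-R|\le2\varepsilon_0$, such that $b\mapsto\mathsf Eg(b)-\mathsf{Pr}\{W>b\}$ has supremum norm at most $\eta$ and $L_1$-norm at most $\varepsilon_0$.*

The proof uses two published facts.

- **Local deviations** [10, 18]. Suppose a countable class $\mathcal G$ is bounded by 1, has $L_2$ covering numbers at most $(A'/r)^v$ at every radius $r\le1$ under every measure, and satisfies $Ph^2\le\sigma^2\le1$ for all $h\in\mathcal G$. Here $A'\ge5$ and $v\ge1$. With probability at least $1-e^{-x}$,
$$\sup_{h\in\mathcal G}|(P_n-P)h|\le C\bigl(\sigma\sqrt{V/n}+V/n\bigr),\qquad V=v\log(A'/\sigma)+x.$$
- **Conjunctions** [4]. For $0<\xi\le1/3$, the conjunction of $k$ bits is uniformly within $\xi$ of a multilinear polynomial of degree at most $C\sqrt{k\log(1/\xi)}$.

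**Parameters.** Let $J=\lfloor\sqrt{\log L}\rfloor$ and $\Lambda=\lceil\log^2L\rceil$. Let $\rho$ be the largest integer with
$$\Lambda^{J+3}\rho^{2J+2}\le L. \tag{3}$$
Put $B=\rho^J$, so that $\sqrt L/\Gamma\le B\le\sqrt L$. Split the sample into blocks $0,\dots,J$ of size $n=\lfloor m/(J+1)\rfloor$. By (3), $n\ge B^2$.

Set $\tau=2\psi(B^2)$ and $\tau_j=\tau\rho^{J-j}$. Then $2/B\le\tau\le2\Gamma\psi(L)$, and in particular $\tau_0\ge2$. If $\tau_j\le1$, the definition of $\psi$ forces $\mathcal N(\tau_j)^{1/4}\le B\tau/\tau_j=\rho^j$. If $\tau_j>1$, one ball covers $\mathcal H$. In either case $\mathcal H$ has a $\tau_j$-cover of size at most $\rho^{4j}$.

**The pilot sample.** Let $P_n$ be the empirical measure of block 0, and let $\|\cdot\|_n$ be its $L_2$-norm. For some $\kappa=CD\log L\ge4$, the following event $\mathcal E$ has probability at least $1-\eta$: every difference $h$ of two members of $\mathcal H\cup\{0\}$ satisfies
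$$\|h\|_{L_2(P)}\le\kappa(\|h\|_n+\tau),\qquad |(P_n-P)h|\le\kappa(\|h\|_n+\tau)/\sqrt n. \tag{4}$$

To see this, apply the local deviation bound to these differences and to their squares, at each dyadic $\sigma$ between $1/(2B)$ and 1. Since $1/\sqrt n\le1/B\le\tau$, both $|(P_n-P)h|$ and $|(P_n-P)h^2|$ are at most
$$C\bigl(\|h\|_{L_2(P)}\sqrt V+\tau V\bigr)/\sqrt n,\qquad V=CD\log L.$$
The bound for $h^2$ gives $\|h\|_{L_2(P)}\le C(\|h\|_n+\tau\sqrt V)$, and (4) follows.

Our unit of accuracy is $u=\kappa\tau/\sqrt n$. We take $\varepsilon_0=\Lambda^2u$, which has the required size after enlarging the constant in $\Gamma$.

**A balanced tree.** For $1\le j\le J$, let level $j$ be a $\tau_j$-cover in $\|\cdot\|_n$ of size at most $\rho^{4j}$. Partition $\mathcal H$ into cells according to the nearest center at level $J$. Replace the center of each nonempty cell by a member whose empirical risk is within $u$ of the infimum over that cell. These members are the leaves. Cells have diameter at most $2\tau$, so on $\mathcal E$,
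$$R\le\min_{\text{leaves }f}Pf\le R+4u. \tag{5}$$

Let the root be the zero function. Attach every other node to a nearest node on the preceding level, and delete internal nodes that lead to no leaf. For a node $v$ on level $j$, let $d_v$ be its function minus its parent's. Then $|d_v|\le1$ and $\|d_v\|_n\le\tau_{j-1}$, and the $d_v$ along a path sum to its leaf.

Working upward from level $J-1$ to level 1, split each node into as few copies as possible with at most $2\rho^4$ children each. The resulting level sizes satisfy $n_j\le\rho^{4j}+n_{j+1}/(2\rho^4)$, so $n_j\le2\rho^{4j}$. The root therefore also has at most $2\rho^4$ children. By (3), the tree has at most $L^2$ nodes.

**The ideal experiment.** Condition on the pilot. Let $K_j=\rho^{2(J-j+1)}$ and $M_j=K_jn/4$. For each level $j$, draw an independent Poisson process of intensity $M_jP$. For $v$ on that level, let $X_v=M_j^{-1}\sum_zd_v(z)$, the sum running over the process.

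We round $X_v$ at random with the Fejér kernel, as in phase estimation. Let $q=\lceil L^{25}\rceil$ and
$$\chi(x)=\Bigl|\frac1q\sum_{k=0}^{q-1}e^{2\pi ikx/(4Lu)}\Bigr|^2.$$
Take $q$ equally spaced grid points $y$ in $[P_nd_v-2Lu,\ P_nd_v+2Lu)$. The numbers $\chi(X_v-y)$ sum to 1. Independently for each node, let $Y_v=y$ with these probabilities.

Let $W$ be the minimum of $\sum Y_v$ over root-to-leaf paths, rounded up to a multiple of $u$. Let $\hat R$ be the least empirical risk of a leaf. Always,
$$|W-\hat R|\le2JLu+u\le L^2u. \tag{6}$$

Suppose $\mathcal E$ holds. By (4), $X_v$ has variance at most $4\kappa^2\tau_{j-1}^2/M_j=16u^2$, and each point contributes at most $4/n\le u$ in absolute value. Bernstein's inequality gives $|X_v-Pd_v|\le\Lambda u$ except with probability $2e^{-\Lambda}$. In that case (4) gives $|X_v-P_nd_v|\le(\Lambda+2B)u\le Lu$, so every grid point is within $3Lu$ of $X_v$. For $u\le|x|\le3Lu$ we have $\chi(x)\le4L^2/q^2$. Hence $|Y_v-X_v|\le u$ except with probability $4L^2/q$.

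A union bound over the nodes, together with (5), gives $\mathsf{Pr}\{|W-R|>\varepsilon_0\}\le2\eta$, where we include the failure of $\mathcal E$.

For the mean error, note that $|\hat R-R|\le u+\sup_f|(P_n-P)f|$. The deviation bound with $\sigma=1$ shows that this has $L_2$-norm at most $u+\kappa/\sqrt n\le2Bu$. By (6) and Cauchy–Schwarz,
$$\mathsf E|W-R|\le\varepsilon_0+2\eta L^2u+2\sqrt{2\eta}\,Bu\le2\varepsilon_0.$$

**Emulating one level.** The remaining steps hold for every value of the pilot. Let $s_j=\Lambda(\Lambda\rho^2)^j$. By (3), $K_js_j\le L/\Lambda^2$, so Lemma 1 applies with $(n,K_j,s_j)$.

Let $S$ be any set of nodes on level $j$. Since $\chi$ is a convex combination of complex exponentials, $\mathsf{Pr}\{Y_S=y\}$ is a convex combination of terms
$$e^{-i\langle\xi,y\rangle}\,\mathsf Ee^{i\langle\xi,X_S\rangle}=e^{-i\langle\xi,y\rangle}\exp\bigl(-M_jP(1-\omega)\bigr),\qquad \omega=\exp\Bigl(\frac i{M_j}\sum_{v\in S}\xi_vd_v\Bigr).$$
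Apply Lemma 1 to each term and take real parts. This gives an estimator of $\mathsf{Pr}\{Y_S=y\}$ from block $j$, bounded by $9^{K_js_j}$ and with bias at most $e^{-s_j}$. No assumption on the dependence among the $X_v$ is needed.

**Emulating the tree.** Let $W_v$ be the least sum of the $Y$'s strictly below $v$ along a path to a leaf. We prove the following by downward induction on $j$.

> For every set $S$ of at most $s_j$ nodes on level $j$ and all thresholds $(b_v)$, the probability that $W_v>b_v$ for all $v\in S$ has an estimator from blocks $j+1,\dots,J$ with bias at most $e^{-s_j}$ and magnitude at most $\exp(3\sum_{i>j}K_is_i)$.

For $j=J$ we have $W_v=0$, and the probability is known. For $j<J$, let each child inherit its parent's threshold. The event is then the conjunction of the events $Y_v+W_v>b_v$ over the at most $2\rho^4s_j$ children of $S$. Approximate it within $e^{-s_j}/2$ by a polynomial of degree $k\le C\rho^2s_j\le s_{j+1}$. By Möbius inversion, each coefficient has magnitude at most $2^{k+1}$.

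Different levels are independent, so the monomial indexed by a set $S'$ of children has mean
$$\sum_y\mathsf{Pr}\{Y_{S'}=y\}\;\mathsf{Pr}\{W_v>b_v-y_v\text{ for all }v\in S'\}.$$
The mean of the polynomial is therefore a linear combination of such products. Its coefficients have total magnitude at most
$$2^{k+1}(L^2+1)^kq^k\le e^{s_{j+1}/2}.$$

In each product, estimate the first factor from block $j+1$ and the second by induction. The two estimators are independent, so their product has bias at most $3e^{-s_{j+1}}$. The total bias is at most $e^{-s_j}/2+3e^{-s_{j+1}/2}\le e^{-s_j}$. The magnitude grows by a factor of at most $e^{s_{j+1}/2}9^{K_{j+1}s_{j+1}}\le e^{3K_{j+1}s_{j+1}}$. This completes the induction.

At the root, with threshold $u\lfloor b/u\rfloor$, we obtain an estimator of $\mathsf{Pr}\{W>b\mid\text{pilot}\}$. Its bias is at most $e^{-\Lambda}\le\eta$, and its magnitude is at most $e^{3JL/\Lambda^2}\le e^{L/8}$. Let $g(b)$ be this estimator when $|b-\hat R|\le L^2u$. Elsewhere let $g(b)=\mathbf 1[\hat R>b]$, which is exact by (6). The window has length $2L^2u$ and contains $O(L^2)$ steps. This gives (a) and the rest of (b), and proves Proposition 1. $\square$

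### 3.3 Selecting a representation

Suppose $T$ iid random functions on an interval have supremum norm and total variation at most $V$. Then, with probability at least $1-\beta$, their average is uniformly within $CV\sqrt{\log(2/\beta)/T}$ of its mean. Indeed, each function is a signed mixture of indicators of half-lines with total weight $O(V)$. The Dvoretzky–Kiefer–Wolfowitz and Jensen inequalities bound the expected deviation, and the bounded differences inequality gives the tail.

Let $\bar g_{\mathcal H}$ be the average of $g$ over the training tasks. Recall that $\sqrt{\log\mathcal C/T}\le e^{-L/2}$.

**The minimax criterion.** We have $3\eta+Ce^{-L/4}\le\delta/4$. By Proposition 1 and a union bound, with probability at least $9/10$, all $\mathcal H$ and $b$ satisfy
$$Q\{R_{\mathcal H}>b+\varepsilon_0\}-\delta/4\ \le\ \bar g_{\mathcal H}(b)\ \le\ Q\{R_{\mathcal H}>b-\varepsilon_0\}+\delta/4.$$
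Find the least $b\in\varepsilon_0\mathbb Z$ at which some space has $\bar g_{\mathcal H}(b)\le\delta/2$, and select that space. The right inequality gives $b\le\gamma^*+2\varepsilon_0$. The left one then gives (1) with $\varepsilon=3\varepsilon_0$.

**The $\alpha$-minimax criterion.** Estimate $\mathsf E(R_{\mathcal H}-b)_+$ by $\int_b^\infty\bar g_{\mathcal H}$. By (b), the bias is at most $3\varepsilon_0$. By (a), $\int_b^\infty g$ is the sum of $(\hat R-b)_+$ and a function whose supremum norm and variation are at most $\varepsilon_0e^{L/4}$. With probability at least $9/10$, the error is thus at most $4\varepsilon_0+C\sqrt{\log\mathcal C/T}$ for all $\mathcal H$ and all $b\in[0,1]$. Minimizing the resulting estimate of (2) loses at most $2/\alpha$ times this amount.

Both upper bounds of Theorem 1 follow.

## 4 Environments that cannot be told apart

The lower bound uses priors with matching moments, in the tradition of [6, 13]. We place one pair of priors inside another, as is done with dual polynomials in approximate degree [5]. Two further steps are needed here. One environment must contain only low-risk tasks, because $\gamma^*$ is a worst-case benchmark. The two data distributions must also agree exactly when the number of tasks is unlimited.

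### 4.1 Matching moments

**Lemma 2.** *For an integer $r\ge1$ and $0<y\le1/2$, there is a signed measure $\mu$ on $[y^2,1]$ with $\|\mu\|\le9^{ry}$ and $\int\phi\,d\mu=\phi(0)$ for every polynomial $\phi$ of degree at most $r$.*

*Proof.* Use Lagrange extrapolation from the $r+1$ extreme points of the Chebyshev polynomial of $[y^2,1]$. The weights alternate in sign, as do the values of that polynomial. So $\|\mu\|$ equals its magnitude at 0, which is $\cosh(2r\operatorname{artanh}y)\le9^{ry}$. $\square$

A signed measure of mass 1 and norm at most 3 can be written as $2\mu_1-\mu_2$ for probability measures $\mu_1,\mu_2$. To do so, add a common atom, at any chosen point, to its positive and negative parts.

Let $\mathrm{Coin}(\theta)$ be the law on $\{\pm1\}$ with mean $\theta$. For $1\le k\le25m$, put $\beta_k=\frac15\sqrt{k/m}$.

**Lemma 3.** *If a signed measure $\nu$ on $[-\beta_k,\beta_k]$ annihilates the polynomials of degree at most $k$, then $\|\int\mathrm{Coin}(\theta)^{\otimes m}d\nu\|\le e^{-k}\|\nu\|$.*

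*Proof.* Expand the density with respect to the uniform law in characters. Its squared $L_2$-norm is at most $\|\nu\|^2\sum_{j>k}\binom mj\beta_k^{2j}\le\|\nu\|^2\sum_{j>k}(e/25)^j\le\|\nu\|^2e^{-2k}$. $\square$

**Lemma 4.** *Let $1\le r\le10k$ be an integer and put $\Delta=\beta_k/(160rk)$. There are probability measures $\nu_1,\nu_2$ on $[-\beta_k,\beta_k]$, each with mass at most $e^{-r}$ above $-\Delta$, such that $\delta_0+\nu_2-2\nu_1$ annihilates the polynomials of degree at most $k$.*

*Proof.* Work on $[-1,1]$ and rescale at the end. Take the measure of Lemma 2 with $y=1/(4r)$, and let $\mu$ be its image under $x\mapsto-rx/(10k)$. It has norm at most $\sqrt3$ and lives on $[-r/(10k),\,-1/(160rk)]$.

Let $\phi$ have degree at most $k$ and be bounded by 1 on $[-1,1]$. Bernstein's ellipse inequality gives $|\phi(z)|\le e^{k|z|}$ for complex $z$. By Cauchy's estimate at radius $r/k$, the Taylor remainder of $\phi$ after degree $r$ is at most $e^r\sum_{j>r}10^{-j}$ on the support of $\mu$. Hence $|\phi(0)-\int\phi\,d\mu|\le e^{-r}$.

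By the Hahn–Banach and Riesz theorems, we can add to $\mu$ a signed measure of norm at most $e^{-r}$ that makes this difference vanish for every such $\phi$. Write the sum as $2\nu_1-\nu_2$, placing the common atom at $-1$. $\square$

### 4.2 A pair of environments

Consider tasks whose examples are vectors of signs. Call a task *good* if some coordinate has mean at least 0. Call it *bad* if every coordinate has mean at most $-\Delta$. For a signed measure $\Omega$ on tasks, write $\Omega^{(m)}=\int P^{\otimes m}d\Omega(P)$.

**Proposition 2.** *For every integer $N\ge3$ there are a gap*
$$\Delta\ge\frac{c\min\{1,N^{1/4}/\sqrt L\}}{\sqrt m\,\log^{3/2}L}$$
*and environments $Q_0,Q_1$ on at most $N-1$ coordinates with the following properties. Tasks from $Q_1$ are almost surely good, tasks from $Q_0$ are bad with probability at least $2/25$, and $\|Q_0^{(m)}-Q_1^{(m)}\|\le20e^{-3L}$. If $L=m$, then $Q_0^{(m)}=Q_1^{(m)}$.*

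*Proof.* Put $\lambda=\lceil3L\rceil$ and $n=\min\{N-3,\lfloor L^2\rfloor\}$. We first construct a signed measure $\Omega$ of total mass zero such that
$$\Omega\ge0\text{ outside the good tasks},\qquad\Omega(\text{bad})\ge\tfrac15,\qquad\|\Omega\|\le4,\qquad\|\Omega^{(m)}\|\le4e^{-\lambda}. \tag{7}$$

**Two auxiliary coordinates.** Draw $z_0\sim\mathrm{Coin}(\theta_0)$. Report $(z_0,-z_0)$ with probability $1-\Delta$, and $(-1,-1)$ otherwise. At $\theta_0=0$ both means equal $-\Delta$. If $|\theta_0|\ge2\Delta$, one mean is nonnegative and the task is good.

Apply Lemma 2 with degree $\lambda$ and $y=2\Delta/\beta_\lambda$, and send each $x$ to $\pm\beta_\lambda\sqrt x$ with equal weights. This gives a signed measure $\mu_*$ of mass 1 on $\{2\Delta\le|\theta_0|\le\beta_\lambda\}$, with $\|\mu_*\|\le9^{\lambda y}$. By Lemma 3, replacing $\theta_0=0$ by $\mu_*$ changes the law of the sample by at most $(1+\|\mu_*\|)e^{-\lambda}$ in norm.

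If $n<64$, use only these two coordinates and take $\Delta=\beta_\lambda/(4\lambda)$. Then $\|\mu_*\|\le3$, the measure $\Omega=\delta_0-\mu_*$ satisfies (7), and $\Delta$ has the required size. Assume from now on that $n\ge64$.

**The main coordinates.** Put
$$s=\lfloor\sqrt n/8\rfloor,\qquad r=\lceil\log5n\rceil,\qquad k=\lceil\max\{2\lambda/s,\ 2\log n\}\rceil.$$
Then $r\le10k$ and $k\le25m$. Take $\nu_1,\nu_2$ and $\Delta=1/(800r\sqrt{km})$ from Lemma 4. Since $k\le CL\log L/\sqrt n$, this gap has the required size. Moreover $y=1/(80r\sqrt{k\lambda})$, so $\|\mu_*\|\le9^{\sqrt s/80}\le e^{n/50}$.

For $w\in[0,1]$, give each of $n$ coordinates an independent label $0$, $1$, or $2$, with probabilities
$$\frac w4,\qquad\frac{1-w}2,\qquad\frac12+\frac w4.$$
Let $\Pi_w$ be the law of the labels. Draw $\theta_i$ from $\delta_0$, $\nu_1$, or $\nu_2$ according to label $i$. The task has independent coordinates $\mathrm{Coin}(\theta_i)$, together with the auxiliary pair at $\theta_0=0$. We use the same symbol for a measure on labels and the measure it induces on tasks.

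Lemma 2 with degree $s$ and $y=1/(2s)$ gives probability measures $\mu_1,\mu_2$ on $[1/(4s^2),1]$ such that $\delta_0+\mu_2-2\mu_1$ annihilates the polynomials of degree at most $s$. Let
$$U_0=\tfrac12\Pi_0+\tfrac12\int\Pi_w\,d\mu_2,\qquad U_1=\int\Pi_w\,d\mu_1.$$
Given $w$, the $\theta_i$ are iid with law $\frac12(\nu_1+\nu_2)+\frac w4(\delta_0+\nu_2-2\nu_1)$. Thus $\Pi_w^{(m)}$ is a polynomial in $w$. By Lemma 3, its $j$th coefficient has norm at most $\binom nje^{-kj}\le e^{-kj/2}$. The terms with $j\le s$ cancel in $U_0-U_1$, and so
$$\|U_0^{(m)}-U_1^{(m)}\|\le\sum_{j>s}e^{-kj/2}\le e^{-ks/2}\le e^{-\lambda}.$$

**Making every task good.** Split $U_1=U'+U''+U'''$ according to the labels:

- $U'$ is the part where label 0 occurs. These tasks are good.
- $U''$ is the part with no label 0 and at least $0.4n$ labels 1.
- $U'''$ is the remainder.

On the second part, with $n_1,n_2$ counting the labels 1 and 2, every $w\ge1/(4s^2)$ satisfies
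$$\Pi_w/\Pi_0=(1-w)^{n_1}(1+w/2)^{n_2}\le e^{-wn/10}\le e^{-1.6}<\tfrac14.$$
Hence $U_0-U''\ge\frac14\Pi_0$. A task from $\Pi_0$ is bad with probability at least $1-ne^{-r}\ge4/5$.

For the third part, the mean of $(2/3)^{n_1}\mathbf 1[\text{no label }0]$ under $\Pi_w$ is $(5/6-w/12)^n$. So $U'''$ has mass at most $(5/6)^n(3/2)^{0.4n}\le e^{-n/50}$. In these tasks, replace $\theta_0=0$ by $\mu_*$. This yields a signed measure $\tilde U$ on good tasks with the same total mass, with $\|\tilde U\|\le1$ and $\|(\tilde U-U''')^{(m)}\|\le2e^{-\lambda}$. Now
$$\Omega=(U_0-U'')-U'-\tilde U$$
satisfies (7).

**Making the match exact.** Suppose $L=m$, and let $z_*$ be the all-ones example. For any examples $z_1,\dots,z_m$, inclusion–exclusion shows that the symmetrization of $\delta_{z_1}\otimes\dots\otimes\delta_{z_m}$ equals
$$\frac1{m!}\sum_{S\subseteq[m]}(-1)^{m-|S|}\Bigl(m\delta_{z_*}+\sum_{j\in S}\delta_{z_j}\Bigr)^{\otimes m}.$$
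After normalization, each measure in parentheses puts at least half its mass on $z_*$, so it is a good task. The coefficients of these tasks have total magnitude at most $2^m(2m)^m/m!\le(4e)^m$.

Since $\Omega^{(m)}$ is symmetric, it equals $\Xi^{(m)}$ for a signed measure $\Xi$ on good tasks with $\|\Xi\|\le4e^{-3m}(4e)^m\le1$. Replace $\Omega$ by $\Omega-\Xi$. Then $\Omega^{(m)}=0$ and $\|\Omega\|\le5$, and the first two properties in (7) persist.

Whether or not $L=m$, the positive and negative parts of $\Omega$ have equal mass, which lies between $1/5$ and $5/2$. Normalize them to obtain $Q_0$ and $Q_1$. $\square$

### 4.3 From two environments to a family

Fix $\sigma\in(0,1]$ and apply Proposition 2 with $N=\mathcal N(\sigma)$. Let $G=\lfloor\log_2\mathcal C\rfloor$. An example is now a triple $(a,z^{(1)},z^{(2)})$, consisting of a group $a\in[G]$ and two sign vectors. For $x\in\{1,2\}^G$, let $\mathcal H_x$ contain one loss for each coordinate $i$, namely
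$$\sigma\,\mathbf 1\bigl[z_i^{(x_a)}=-1\bigr].$$
Any space of at most $\mathcal N(\sigma)$ losses with values in $[0,\sigma]$ has profile $\mathcal N$, so this family is admissible.

The environment indexed by $x^*\in\{1,2\}^G$ draws a task as follows. It picks a uniform group $a$, shared by all examples of the task. It draws the law of component $x^*_a$ from $Q_1$ and, independently, the law of the other component from $Q_0$. Within the task the two components are independent.

Changing one entry of $x^*$ changes the law of all the training data by at most $(T/G)\cdot20e^{-3L}$ in total variation distance. If $L<m$, this is at most $40e^{-2L}\le1/5$. If $L=m$, the law does not change. So for uniform $x^*$, any learner's choice in a given group agrees with $x^*$ with probability between $0.4$ and $0.6$. By averaging, for some $x^*$ the learner is wrong in at least a quarter of the groups with probability at least $1/5$.

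**The minimax criterion.** The space $\mathcal H_{x^*}$ shows that $\gamma^*\le\sigma/2$. If a quarter of the groups are wrong, the selected space has risk at least $\sigma(1+\Delta)/2$ on a set of tasks of probability at least $1/50>\delta$. Hence $\varepsilon_{\max}\ge\sigma\Delta/2$.

**The $\alpha$-minimax criterion.** First let $\alpha=1$, and let $R$ be the risk of the coordinate losses on one component. Appending an independent fair coin as one more coordinate changes this risk to $R'=\min\{R,\sigma/2\}$. The mean of $R-R'$ is 0 under $Q_1$ and at least $\sigma\Delta/25$ under $Q_0$. So for one of $R$ and $R'$, the means under $Q_0$ and $Q_1$ differ by at least $\sigma\Delta/50$.

Use that version, and call the component with the larger mean wrong. The preceding argument gives $\varepsilon_1\ge\sigma\Delta/200$. The further bound $\varepsilon_1\ge c\sqrt{G/T}$ is the usual agnostic lower bound for a class shattering $G$ points [8], applied to singleton spaces and point-mass tasks.

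For general $\alpha$, mix each environment with weight $1-\alpha$ on a task where every loss is zero. Objective (2) then equals the original mean risk, so both lower bounds carry over.

Theorem 1 now follows by taking the supremum over $\sigma$. $\square$

**Proof of Corollary 1.** Take $T$ so large that $L=m$ and $\sqrt{\log\mathcal C/T}$ is negligible.

For (1), use $\mathcal N\equiv N$ and $D=\log N$. Then $\psi(m)/\sqrt m=\min\{m^{-1/2},N^{1/4}/m\}$. The lower bound uses $\sigma=1$, and hence 0-1 losses.

For (2), the covering numbers are $O_p(\sigma^{-p})$, so $\psi(m)=O_p(m^{-\min\{1/2,\,2/p\}})$. For the lower bound, take $\sigma=1/2$ if $p\le4$ and $\sigma=1/\lceil m^{2/p}\rceil$ otherwise. Run the construction with $N=(1+1/\sigma)^p$. Assign its losses to the grid of spacing $\sigma$ in $[0,1]^p$, with repetitions if needed, and interpolate multilinearly. The result is $p$-parametric. Its risks are unchanged, because the new losses are convex combinations of the old ones.

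For (3), Haussler's bound [11] gives $\mathcal N(\sigma)=O_d(\sigma^{-2d})$. Solving for $m$ in each case completes the proof. $\square$

## 5 Discussion

We have found how far additional tasks can substitute for examples within a task, under the worst-case criterion, the mean criterion, and the relaxations between them. The exchange is slow, since $T$ enters through its logarithm, but it changes the exponent of the number of examples that each task must supply. The proofs also show that, up to a factor $m^{o(1)}\log N$, the least worst-case bias in estimating the smallest of $N$ dependent bounded means is $\min\{m^{-1/2},N^{1/4}/m\}$. This adds a multivariate example to the polynomial approximation theory of functional estimation [6, 12, 13].

The guarantees concern the quality of the selected representation, as in [1, 2]. Fitting a predictor on a new task adds the usual estimation error for that task's own sample. The gain therefore matters when test tasks have more data than training tasks.

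The tail level in Theorem 1 is also much larger than the level of order $(\log T)/T$ in [14], and some such restriction is necessary. Compare a single coin loss with the constant loss $\frac12+\varepsilon$, and let the coin's mean rise from $\frac12$ to $\frac12+2\varepsilon$ on a $2\delta$ fraction of the tasks. This change reverses the minimax choice. Its $\chi^2$-divergence per task is at most $4\delta^2e^{16m\varepsilon^2}$. Thus, as in sparse mixture detection [9], a tail level $\delta\le T^{-2/3}$ forces $\varepsilon\ge c\min\{1,\sqrt{\log T/m}\}$ for large $T$. The optimal accuracy at intermediate tail levels is unknown.

Our parametric lower bound uses real-valued losses, and we do not know whether the exponent in Corollary 1(3) is optimal for VC dimension three or more. It would also be useful to remove the factor $\Gamma$ and to find a computationally practical learner that attains these rates.
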